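# AN EXACT LOWER BOUND FOR CONDITIONAL TAIL ESTIMATION UNDER UNKNOWN OSCILLATION

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The limit theorems of Gardes and Stupfler for conditional heavy tails require a bandwidth adapted to the unknown oscillation of the log-quantile function. Such a bandwidth exists in every continuous model satisfying their second-order condition, provided the small ball probability is continuous in the radius. We show that it cannot be found from the data. For any atomless covariate law on a Polish space, no estimator of the conditional tail index is consistent in all these models, either at a given point or almost everywhere. More generally, suppose that the oscillation obeys some member of an arbitrary family of concave bounds, and that a possibly void bound on convergence in the tail is given. We compute the smallest limiting error that one estimator can guarantee in every model of this class. It is half the minimum of two explicit indices, and it is attained. The same number is the optimal error exponent for extreme quantiles. The lower bounds hold for one fixed distribution, along a subsequence of sample sizes.

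**Key-Words:**

- *conditional tail index; extreme quantile; functional covariate; bandwidth selection; universal consistency; lower bound.*

**AMS Subject Classification:**

- 62G05, 62G20, 62G32.

## 1. INTRODUCTION

Risk assessment often calls for quantiles that lie beyond all observations. When the distribution is heavy-tailed, Weissman's method [22] obtains them from a moderate quantile and an estimate of the tail index. If a covariate is recorded, the usual practice is to apply the method to the responses whose covariates are near the point of interest.

Each half of this procedure is consistent without quantitative assumptions. Hill's estimator converges for every heavy-tailed distribution (Mason [16]), and nearest neighbor averages converge for every regression function on a Euclidean space (Stone [20]). In both cases the tuning parameter can be chosen in advance.

Results on the combined procedure do make quantitative assumptions; see Daouia *et al.* [4], Gardes and Girard [8], Stupfler [21], Gardes and Stupfler [9] and, recently, Li and Peng [15]. Our starting point is the work of Gardes and Stupfler [10] on integrated estimators with a functional covariate. Let $Q(\alpha|x)$ be the conditional quantile with exceedance probability $\alpha$, let $m$ be the expected number of covariates in the ball $B(x,h)$, and put

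$$\omega(\alpha_1,\alpha_2,x,h)=\sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{x'\in B(x,h)}\left|\log\frac{Q(\alpha|x')}{Q(\alpha|x)}\right|.$$

Their theorems assume that, for some $\delta>0$ and a suitable $a\in(0,1)$,

$$m^{1-a}\,\omega^2\big(m^{-1-\delta},1-m^{-1-\delta},x,h\big)\to0. \tag{1.1}$$

Only a compact range of levels enters (1.1). For this reason, mere continuity is enough for *some* bandwidth to satisfy it (Proposition 4.1). The bandwidth depends on the unknown model, and in practice it is selected by cross-validation in [10]. This raises the question of whether a selection rule can remove (1.1) from the theory, at least for consistency.

The goal of this paper is to show that none can, and to determine how much prior knowledge must replace (1.1). We allow two kinds of knowledge: a family $\mathcal W$ of possible bounds on the oscillation, and a bound $b$ on convergence in the tail. For every atomless covariate law, the best limiting error that can be guaranteed is

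$$\tfrac12\min\{\kappa(\mathcal W),b_\infty\},$$

where the two indices are defined in Section 2. Consistency is therefore possible exactly when one index vanishes. This is the case under Hölder assumptions, but not under continuity alone.

The lower bounds of Hall and Welsh [11], Drees [7], Novak [18] and Carpentier and Kim [3] concern rates of convergence without a covariate, and the unfavorable distribution may change with the sample size. They are compatible with Mason's theorem. Our distribution is fixed, and consistency itself fails. The failures of nearest neighbor rules studied by Pestov [19] are also different: they come from the geometry of the space and concern one method. Ours concerns every estimator and already occurs on $[0,1]$. We know of no earlier result of this kind for conditional tail indices.

Several ideas in the proofs are borrowed. Hiding a perturbation in a fine random partition goes back to Devroye [6]. Changing a model after an estimator has committed itself is used, for instance, by Adams and Nobel [1], and is related to the topological criteria of Le Cam and Schwartz [13] and Dembo and Peres [5]. Our estimator combines a stopping rule of Lepski's type [14] with the play operator of hysteresis theory [12]. A similar factor $1/2$ appears in distances to Baire one functions [2].

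Section 2 introduces the models and the estimator, and Section 3 contains the main results. Section 4 gives examples and the consequences for hyperparameter selection. The proofs are in Section 5, with two lemmas in the Appendix.

## 2. CONDITIONAL TAIL INDEX: MODELS AND ESTIMATION

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in\mathcal E\times(0,\infty)$, where $(\mathcal E,d)$ is a complete separable metric space. Throughout, the law $\nu$ of $X$ is fixed, has no atoms, and has support $\mathcal E$. The last condition only amounts to discarding the points outside the support. Write

$$q(t|x)=\log Q(e^{-t}|x),\qquad t\ge0.$$

The second-order condition of [10] then reads as follows.

$(H_{SO})$ For every $x$, the function $q(\cdot|x)$ is increasing and
$$q(t|x)=q(0|x)+\gamma(x)t+\int_0^t\Delta(e^s|x)\,ds,$$
where $\gamma(x)>0$, the function $\Delta(\cdot|x)$ has ultimately constant sign, and $|\Delta(\cdot|x)|$ is regularly varying with index $\rho(x)<0$.

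A *continuous model* is a family $P$ of conditional laws that satisfies $(H_{SO})$ and for which $q$ is jointly continuous and $\gamma$ is continuous. It is a *Lipschitz model* if, in addition, $|q(t|x)-q(t|x')|\le C(1+t)d(x,x')$ for some $C$ and all $t,x,x'$. The factor $1+t$ allows the tail index to vary.

An *estimator* is any sequence of jointly measurable functions $\widehat\gamma_n(x)$ of $x$ and the sample. It may depend on $\nu$. Its limiting error is

$$\operatorname{Err}(\widehat\gamma,P,x)=\inf\big\{v\ge0:\ P\big(|\widehat\gamma_n(x)-\gamma(x)|>v\big)\to0\big\}\in[0,\infty].$$

Consistency at $x$ means that this error is zero. No uniformity in $P$ is required.

### 2.1. Prior information

An *envelope* is a function $w:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in both arguments and concave in the first, with $\lim_{h\to0}w(h,t)=w(0,t)=0$ for each $t$. Let $\mathcal W$ be any nonempty family of envelopes.

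$(H_{\mathcal W})$ There exist $w\in\mathcal W$ and $C<\infty$ such that, for all $t,x,x'$,
$$|q(t|x)-q(t|x')|\le(1+t)\big[w(d(x,x'),t)+C\,d(x,x')\big].$$

The statistician knows $\mathcal W$, but not $w$ or $C$. Every Lipschitz model satisfies this condition. Define

$$\kappa(\mathcal W)=\inf_{(r_j)}\ \sup_{w\in\mathcal W}\ \limsup_{j\to\infty}w(r_j,j), \tag{2.1}$$

where the infimum is over all sequences of positive numbers. This index measures how small the oscillation can be made, relative to $\log(1/\alpha)$, by a rule that ties the bandwidth to the level.

For the second kind of information, consider the slopes

$$s_j(x)=\frac{q(j+1|x)-q(1|x)}{j},\qquad j\ge1,$$

which converge to $\gamma(x)$. Let $b=(b_j)$ be a nonincreasing sequence in $(0,\infty]$, with limit $b_\infty$.

$(H_b)$ For all $x$ and all $k\ge j\ge1$, $\ |s_k(x)-s_j(x)|\le b_j$.

The choice $b\equiv\infty$ imposes nothing. We write $\mathcal M(\mathcal W,b)$ for the class of continuous models satisfying $(H_{\mathcal W})$ and $(H_b)$, and we set

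$$\theta=\min\{\kappa(\mathcal W),b_\infty\}.$$

### 2.2. Estimation of the tail index

The infimum in (2.1) is attained by a nonincreasing sequence. Indeed, if the sequences $(r^{(l)}_j)_j$ approach the infimum as $l\to\infty$, then $r_j=\min_{i,l\le j}r^{(l)}_i$ attains it. Fix such a sequence $(r_j)$.

Let $\widehat h$ be the distance from $x$ to its $\lceil\sqrt n\rceil$-th nearest covariate. Let $\widehat S_n(\cdot|x)$ be the empirical survival function of the responses whose covariates lie in the closed ball $B(x,\widehat h)$. Put

$$\widehat Q_n(\alpha|x)=\inf\{y>0:\widehat S_n(y|x)\le\alpha\},\qquad \widehat q(t)=\log\widehat Q_n(e^{-t}|x),\qquad \widehat s_j=\frac{\widehat q(j+1)-\widehat q(1)}{j}.$$

Let $J_n=\max(1,\lfloor(\log n)/8\rfloor)$, and let $\widehat J$ be the largest integer $J\in[1,J_n]$ such that

$$\widehat h\le r_{J+2}\qquad\text{and}\qquad|\widehat s_k-\widehat s_j|\le b_j+1/j\quad\text{for all }1\le j\le k\le J. \tag{2.2}$$

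Take $\widehat J=1$ if there is no such integer. For $c\in[0,\infty)$, define

$$G_1=\widehat s_1,\qquad G_j=\operatorname{median}\big(\widehat s_j-c,\ G_{j-1},\ \widehat s_j+c\big),\qquad\widehat\gamma^{(c)}_n(x)=G_{\widehat J}. \tag{2.3}$$

Thus $G_j$ moves only as much as is needed to stay within distance $c$ of the current slope. For $c=0$, the estimator is the two-quantile estimator $\widehat s_{\widehat J}$.

## 3. MAIN RESULTS

Our first result identifies the best error that can be guaranteed. The supremum over an empty class is taken to be zero.

**Theorem 3.1.** *For every $\mathcal W$, every $b$ and every $x\in\mathcal E$,*

$$\min_{\widehat\gamma}\ \sup_{P\in\mathcal M(\mathcal W,b)}\operatorname{Err}(\widehat\gamma,P,x)=\frac\theta2 .$$

*In particular, some estimator is consistent at $x$ in every model of the class if and only if $\kappa(\mathcal W)=0$ or $b_\infty=0$.*

The value does not depend on the dimension of $\mathcal E$ or on the atomless law $\nu$. The absence of atoms is necessary, since at an atom Mason's theorem applies.

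Theorem 3.1 follows from two finer statements. Together they describe the whole trade-off between the error on Lipschitz models and the error on the full class.

**Theorem 3.2.** *For every $c\in[0,\infty)$, $P\in\mathcal M(\mathcal W,b)$ and $x\in\mathcal E$,*

$$\operatorname{Err}(\widehat\gamma^{(c)},P,x)\le\max(c,\theta-c).$$

*If $P$ is also a Lipschitz model, this error is at most $c$.*

In the next theorem, $\pi$ is any Borel probability measure on $\mathcal E$. The choice $\pi=\delta_x$ gives a result at a prescribed point, and $\pi=\nu$ gives a result at most covariate values.

**Theorem 3.3.** *Let $c\in[0,\infty)$. Assume that in every Lipschitz model $P$ satisfying $(H_b)$, the estimator $\widehat\gamma$ has $\operatorname{Err}(\widehat\gamma,P,x)\le c$ for $\pi$-almost every $x$. Let $0<\theta'<\theta$, $\gamma_0>0$ and $\varepsilon\in(0,1)$. Then there exist a model $P\in\mathcal M(\mathcal W,b)$ with constant tail index $\gamma_0$, a compact set $K$ with $\pi(K)\ge1-\varepsilon$, and integers $n_i\to\infty$ such that*

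$$\inf_{x\in K}P\big(\widehat\gamma_{n_i}(x)>\gamma_0+\theta'-c\big)\to1 .$$

*In this model, $q$ is Lipschitz in $x$ on each bounded range of $t$. Every conditional law has an exact shifted Pareto tail beyond some threshold, and the conditional law is the same at all points of $K$.*

An estimator that is consistent on the Lipschitz models therefore has worst-case error at least $\theta$. When $0<\theta<\infty$, the value $\theta/2$ can be reached only by accepting the same worst-case error on the Lipschitz models.

We now turn to quantiles. Fix any sequence $\beta_n\to0$. The *error exponent* of a positive estimator $\widetilde Q_n$ of $Q(\beta_n|x)$ is the infimum of those $v\ge0$ for which

$$P\Big(\beta_n^{\,v}\le \widetilde Q_n/Q(\beta_n|x)\le\beta_n^{-v}\Big)\to1 .$$

**Corollary 3.1.** *For every $x$, the smallest error exponent that can be guaranteed in every model of $\mathcal M(\mathcal W,b)$ is $\theta/2$. If $\theta<\infty$, it is attained by the Weissman estimator $\widehat Q_n(e^{-1}|x)\,(e^{-1}/\beta_n)^{\widehat\gamma_n^{(\theta/2)}(x)}$.*

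When $\theta>0$, every quantile estimator is thus wrong by a power of $\beta_n$ in some model, however slowly $\beta_n$ decreases.

## 4. EXAMPLES AND CONSEQUENCES

### 4.1. Examples of prior information

**(a) Countably many bounds.** Suppose each member of $\mathcal W$ is bounded, for $h\le1$, by one of countably many envelopes $w_1,w_2,\dots$. Choose $r_j\le1$ with $w_l(r_j,j)\le1/j$ for all $l\le j$. This gives $\kappa(\mathcal W)=0$. An example is $w(h,t)=Lh^\eta e^{pt}$ with unknown $L,p\ge0$ and $\eta\in(0,1]$.

**(b) An arbitrary modulus, common to all levels.** If the envelopes do not depend on $t$, any $r_j\to0$ gives $\kappa(\mathcal W)=0$. For consistency, it is therefore enough that the oscillation be $o(\log(1/\alpha))$ as $h\to0$, uniformly over small $\alpha$ in the sense of $(H_{\mathcal W})$. The oscillation itself may diverge.

**(c) Lipschitz constants of unknown growth.** For $\lambda\in(0,\infty]$, let $\mathcal W_\lambda$ consist of the envelopes $\min(\lambda,L(t)h)$, where $L$ is any nonnegative nondecreasing function. Given $(r_j)$, the choice $L(t)=\max_{j\le t+1}j/r_j$ yields $w(r_j,j)\ge\min(\lambda,j)$. Hence $\kappa(\mathcal W_\lambda)=\lambda$. With $b\equiv\infty$, the best error is $\lambda/2$. So the order $o(\log(1/\alpha))$ in (b) cannot be replaced by $\lambda\log(1/\alpha)$ for any $\lambda>0$, even if every level is Lipschitz in the covariate.

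**(d) A known second-order bound.** If $|\Delta(y|x)|\le Ay^\rho$ for all $x$ and $y\ge1$, with known $A$ and $\rho<0$, then $(H_b)$ holds with $b_j=2A/(|\rho|j)$. Consistency is then possible for every $\mathcal W$.

### 4.2. Hyperparameter selection

Let $\widehat\gamma_n(x,u)$ be the integrated estimator of [10] with a deterministic bandwidth $h$. With Hill's weight, it is

$$\widehat\gamma_n(x,u)=\frac1u\int_0^u\log\frac{\widehat Q_n(\alpha|x)}{\widehat Q_n(u|x)}\,d\alpha,$$

where the quantiles are now computed on $B(x,h)$. We use the following case of [10, Theorem 3.2]. Assume $(H_{SO})$, $h\to0$, $m=n\nu(B(x,h))\to\infty$, $z^{1-a}\Delta^2(z^a|x)\to0$ as $z\to\infty$, and (1.1). Then, for $u=m^{-a}(1+1/m)$,

$$m^{(1-a)/2}\big(\widehat\gamma_n(x,u)-\gamma(x)\big)\xrightarrow{d}\mathcal N\big(0,\gamma^2(x)\big). \tag{4.1}$$

The other weights admitted in [10] only change the variance.

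**Proposition 4.1.** *In every continuous model, and at every $x$ for which $h\mapsto\nu(B(x,h))$ is continuous, there exist $a\in(0,1)$ and a deterministic bandwidth sequence satisfying the assumptions of (4.1).*

Any rule for choosing the bandwidth, the threshold and the weight from the data defines an estimator in the sense of Section 2. The following corollary therefore covers all such rules, including cross-validation.

**Corollary 4.1.** *Let $\widehat\gamma$ be any estimator.*

1. *For each $x$, there is a continuous model in which $\widehat\gamma$ is inconsistent at $x$.*
2. *Suppose $\widehat\gamma$ is consistent $\nu$-almost everywhere in every Lipschitz model. Then, for all $0<\gamma_0<\gamma_1$ and $\varepsilon\in(0,1)$, there exist a continuous model $P$ with $\gamma\equiv\gamma_0$, a compact set $K$ with $\nu(K)\ge1-\varepsilon$, and integers $n_i\to\infty$ such that $\inf_{x\in K}P(\widehat\gamma_{n_i}(x)>\gamma_1)\to1$.*

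*In particular, no estimator is consistent almost everywhere in every continuous model.*

If the small ball probabilities are continuous, (4.1) holds at every point of these same models for a suitable deterministic tuning. The corollary does not contradict [10], where no consistency claim is made for the selection procedure. It shows that no such claim can hold in the generality of the theorems proved there.

Finally, $\varepsilon$ cannot be taken equal to zero.

**Proposition 4.2.** *The estimator $\widehat s_{J_n}$ is consistent everywhere in every Lipschitz model. In every continuous model, it is consistent on a dense open subset of $\mathcal E$, and hence on a set of positive $\nu$-measure.*

## 5. PROOFS OF THE MAIN RESULTS

We may write $\log Y_k=q(E_k|X_k)$, where the $E_k$ are independent standard exponential variables, independent of the covariates. Since $x$ belongs to the support of $\nu$, we have $\widehat h\to0$ in probability. Lemma A.1 and the continuity of $q$ then give, for fixed $t\ge1$ and $j\ge1$,

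$$\widehat q(t)\xrightarrow{\mathbb P}q(t|x),\qquad\widehat s_j\xrightarrow{\mathbb P}s_j(x). \tag{5.1}$$

### 5.1. Proof of Theorem 3.2

Let $w$ and $C$ be as in $(H_{\mathcal W})$, with $w=0$ if $P$ is a Lipschitz model. Put $\kappa_P=\limsup_jw(r_j,j)$ and $\theta_P=\min(\kappa_P,b_\infty)\le\theta$. It suffices to bound the error by $\max(c,\theta_P-c)$, and we may assume $\theta_P<\infty$.

Fix $\varepsilon>0$. Since $q(t|x)/t\to\gamma(x)$, we can choose $j_0$ such that

$$|s_{j_0}(x)-\gamma(x)|<\varepsilon,\qquad b_{j_0}+1/j_0\le b_\infty+\varepsilon,$$

and, for all $j\ge j_0$,

$$\Big(1+\frac3j\Big)w(r_{j+2},j+2)+\frac{\max_\pm|q(j+1\pm\frac12|x)-\gamma(x)j|+|q(1|x)|+1}{j}\le\kappa_P+\varepsilon. \tag{5.2}$$

By (5.1), $(H_b)$ and Lemma A.1, the following hold together with probability tending to one:

- $J=j_0$ satisfies (2.2), so that $\widehat J\ge j_0$ and $\widehat J$ satisfies (2.2);
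- $|\widehat s_{j_0}-\gamma(x)|\le\varepsilon$, $\ |\widehat q(1)|\le|q(1|x)|+1$ and $4C\widehat h\le\varepsilon$;
- the bounds of Lemma A.1 hold with $\eta=1/2$.

Work on this event, and let $j_0\le j\le\widehat J$. Then $\widehat h\le r_{j+2}$. Applying Lemma A.1 at $t=j+1$, then $(H_{\mathcal W})$ and (5.2), gives $|\widehat s_j-\gamma(x)|\le\kappa_P+2\varepsilon$. Comparing $\widehat s_j$ with $\widehat s_{j_0}$ through (2.2) gives $|\widehat s_j-\gamma(x)|\le b_\infty+2\varepsilon$. Hence

$$|\widehat s_j-\gamma(x)|\le\theta_P+2\varepsilon,\qquad j_0\le j\le\widehat J. \tag{5.3}$$

Let $v=\max(c,\theta_P-c)+2\varepsilon$. By (2.3), $|G_{j_0}-\gamma(x)|\le c+\varepsilon\le v$. Suppose that $|G_{j-1}-\gamma(x)|\le v$ for some $j\in(j_0,\widehat J]$. If $G_j>G_{j-1}$, then $G_j=\widehat s_j-c$, and (5.3) yields

$$\gamma(x)-v\le G_{j-1}<G_j\le\gamma(x)+\theta_P+2\varepsilon-c\le\gamma(x)+v.$$

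The case $G_j<G_{j-1}$ is symmetric, and the case of equality is immediate. By induction, $|G_{\widehat J}-\gamma(x)|\le v$. Letting $\varepsilon\to0$ finishes the proof. □

### 5.2. Proof of Theorem 3.3

We first mix a small proportion of heavier tails into the model and wait until the estimator detects them. We then move these tails onto a small, finely spread set, in a way that the sample cannot detect. This is repeated at higher and higher levels.

Fix $\lambda\in(\theta',\theta)$ and $\sigma>0$ with $\lambda+\sigma\gamma_0\le b_\infty$. All the models below have the form $Y=\sigma+e^Z$. The letter $E$ denotes a standard exponential variable independent of $X$.

A *configuration of length $i\ge0$* consists of:

- integers $0=T_0<t_1<T_1<\dots<t_i<T_i$;
- Lipschitz functions $g_1,\dots,g_i:\mathcal E\to[0,1]$ such that the sets $\{g_l>0\}$ are pairwise disjoint;
- a compact set $K_i$, at positive distance from each of these sets, with $\pi(K_i)\ge1-\varepsilon+\varepsilon2^{-i-1}$.

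It defines a model $P_i$ by $Z=z_i(E|X)$, where

$$z_i(t|x)=\gamma_0t+\lambda\sum_{l\le i}g_l(x)\psi_l(t),\qquad\psi_l(t)=\big(\min(t,T_l)-t_l\big)_+ . \tag{5.4}$$

A configuration of length $0$ exists because $\pi$ is tight. Define the event

$$A_n(x)=\{\widehat\gamma_n(x)\le\gamma_0+\theta'-c\}.$$

**Proposition 5.1.** *Under the assumptions of Theorem 3.3, consider a configuration of length $i-1$ and any integer $t_i>T_{i-1}$. There is an extension of length $i$, with this value of $t_i$ and with $K_i\subset K_{i-1}$, and there is an integer $n_i\ge i$, such that*

$$n_ie^{-T_i}\le2^{-i}\qquad\text{and}\qquad\sup_{x\in K_i}P_i\big(A_{n_i}(x)\big)\le2^{-i}.$$

**Proof:** Put $\delta=\varepsilon4^{-i}/16$.

*Step 1: a Lipschitz model with a heavier tail.* Choose $D>0$ no larger than the distance from $K_{i-1}$ to any of the sets $\{g_l>0\}$, $l<i$. The function $\chi(x)=(1-d(x,K_{i-1})/D)_+$ is Lipschitz, equals $1$ on $K_{i-1}$, and vanishes on those sets. Let $\xi$ be a Bernoulli variable with parameter $\delta$, independent of $(X,E)$. Define the model $P^*$ by

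$$Z=z_{i-1}(E|X)+\lambda\,\xi\,\chi(X)(E-t_i)_+ . \tag{5.5}$$

By Lemma A.2, $P^*$ is a Lipschitz model satisfying $(H_b)$, and its tail index on $K_{i-1}$ is $\gamma_0+\lambda$. Since $\lambda>\theta'$, the assumption on $\widehat\gamma$ gives $P^*(A_n(x))\to0$ for $\pi$-almost every $x\in K_{i-1}$. By dominated convergence, there is $n=n_i\ge i$ such that

$$\int_{K_{i-1}}P^*(A_n(x))\,\pi(dx)\le\delta. \tag{5.6}$$

Choose an integer $T_i>t_i$ with $ne^{-T_i}\le\delta$.

*Step 2: replacing the mixture by a partition.* Let $\tau=\delta/n^2$. Since $\nu$ is atomless, $\mathcal E$ has a finite Borel partition into sets of $\nu$-measure at most $\tau$. By inner regularity of $\nu+\pi$, there are disjoint nonempty compact sets $V_1,\dots,V_N$ such that

$$\max_k\nu(V_k)\le\tau,\qquad\nu\Big(\bigcup_kV_k\Big)\ge1-\tau,\qquad\pi\Big(\bigcup_kV_k\Big)\ge1-\tau.$$

Let $3s>0$ be a lower bound for their mutual distances. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_N)$ have independent Bernoulli coordinates with parameter $\delta$, and set

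$$g_{\boldsymbol\xi}(x)=\chi(x)\sum_{k=1}^N\xi_k\big(1-d(x,V_k)/s\big)_+,\qquad K_{\boldsymbol\xi}=K_{i-1}\cap\bigcup_{k:\,\xi_k=0}V_k .$$

The function $g_{\boldsymbol\xi}$ is Lipschitz, takes values in $[0,1]$, and vanishes on the earlier sets $\{g_l>0\}$. The set $K_{\boldsymbol\xi}$ is compact and lies at distance at least $2s$ from $\{g_{\boldsymbol\xi}>0\}$. Let $P_{\boldsymbol\xi}$ be the model (5.4) with $g_i=g_{\boldsymbol\xi}$.

Draw $\boldsymbol\xi$, and then a sample of size $n$ from $P_{\boldsymbol\xi}$. Consider the event that the covariates lie in $n$ distinct sets $V_k$ and that $E_1,\dots,E_n\le T_i$. It depends only on the covariates and the exponential variables. Its complement has probability at most

$$n\tau+\binom n2\tau+ne^{-T_i}\le2\delta .$$

Given covariates and exponential variables in this event, the $n$ labels $\xi_k$ that are used are independent Bernoulli variables. The responses therefore have the same conditional law as under (5.5). Consequently, for every $x$,

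$$\mathbb E_{\boldsymbol\xi}\,P_{\boldsymbol\xi}(A_n(x))\le P^*(A_n(x))+2\delta. \tag{5.7}$$

*Step 3: fixing the labels.* We have $\mathbb E_{\boldsymbol\xi}\,\pi(K_{i-1}\setminus K_{\boldsymbol\xi})\le\tau+\delta\le2\delta$. Together with (5.6) and (5.7), this shows that some value of $\boldsymbol\xi$ satisfies

$$\pi(K_{i-1}\setminus K_{\boldsymbol\xi})+\int_{K_{i-1}}P_{\boldsymbol\xi}(A_n(x))\,\pi(dx)\le5\delta .$$

Fix this value and put $g_i=g_{\boldsymbol\xi}$. By Markov's inequality and inner regularity, there is a compact set $K_i\subset K_{\boldsymbol\xi}$ on which $P_{\boldsymbol\xi}(A_n(x))\le2^{-i}$ and for which

$$\pi(K_{i-1}\setminus K_i)\le5\delta+5\cdot2^i\delta+\delta\le8\cdot2^i\delta=\varepsilon2^{-i-1}.$$

This is the required extension. □

**Proof of Theorem 3.3:** We must choose the levels $t_i$ so that all the perturbations fit under a single envelope of $\mathcal W$. To do so, we first run the construction for every possible choice of levels.

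Fix a configuration of length $0$. Recursively, for each configuration already obtained and each integer exceeding its last $T$, fix one extension given by Proposition 5.1. The resulting configurations are indexed by certain increasing finite sequences $\mathbf t=(t_1,\dots,t_i)$ of positive integers. Let $\ell(\mathbf t)\ge1$ be a Lipschitz constant of the last function $g_i$.

For each $j\ge1$, at least one and only finitely many of these sequences end with $j$. We may therefore define

$$r_j^*=\min\{1/\ell(\mathbf t):\ \mathbf t\text{ ends with }j\}>0 .$$

Since $\lambda<\kappa(\mathcal W)$, definition (2.1) provides $w\in\mathcal W$ such that $w(r_j^*,j)>\lambda$ for infinitely many $j$. Choose $t_1,t_2,\dots$ successively among these integers, with $t_i>T_{i-1}$, and follow the corresponding configurations. Define $P$ by $Z=z(E|X)$, where

$$z(t|x)=\gamma_0t+\lambda\sum_{l\ge1}g_l(x)\psi_l(t). \tag{5.8}$$

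By Lemma A.2, $P$ is a continuous model satisfying $(H_b)$, with $\gamma\equiv\gamma_0$ and with the stated Lipschitz and tail properties.

To check $(H_{\mathcal W})$, let $h=d(x,x')$, $t>t_l$ and $r=r^*_{t_l}$. The concavity and monotonicity of $w$ give

$$\lambda|g_l(x)-g_l(x')|\le\lambda\min(1,h/r)\le w(r,t_l)\min(1,h/r)\le w(h,t).$$

Moreover, $\psi_l(t)=0$ for $t\le t_l$, and $\sum_l\psi_l(t)\le t$ because the intervals $(t_l,T_l)$ are disjoint. Hence $|z(t|x)-z(t|x')|\le t\,w(h,t)$. The map $z\mapsto\log(\sigma+e^z)$ is $1$-Lipschitz, so the same bound holds for $q$. Thus $P\in\mathcal M(\mathcal W,b)$.

Let $K=\bigcap_iK_i$. This set is compact, $\pi(K)\ge1-\varepsilon$, and every $g_l$ vanishes on it. Since $z(t|\cdot)=z_i(t|\cdot)$ for $t\le T_i$, samples of size $n_i$ from $P$ and $P_i$ can be coupled so that they differ with probability at most $n_ie^{-T_i}$. Proposition 5.1 now gives

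$$\sup_{x\in K}P\big(A_{n_i}(x)\big)\le2^{1-i},$$

which proves the theorem. □

### 5.3. Proofs of Theorem 3.1 and Corollary 3.1

If $\theta<\infty$, Theorem 3.2 with $c=\theta/2$ gives the upper bound. Conversely, suppose that an estimator has worst-case error $c<\theta/2$ at $x$. Apply Theorem 3.3 with $\pi=\delta_x$ and $2c<\theta'<\theta$. It provides a model of the class in which the error is at least $\theta'-c>c$, a contradiction. This proves Theorem 3.1.

In every continuous model, $\log Q(\beta_n|x)/\log(1/\beta_n)\to\gamma(x)$. The error exponent of $\widetilde Q_n$ therefore equals the limiting error of the tail index estimator $\log\widetilde Q_n/\log(1/\beta_n)$. This gives the lower bound in Corollary 3.1. For the Weissman estimator in the statement, that ratio equals $\widehat\gamma_n^{(\theta/2)}(x)+o_{\mathbb P}(1)$, by (5.1) and Theorem 3.2. □

### 5.4. Proofs of the results of Section 4

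**Proof of Proposition 4.1:** Take $a\in(1/(1-2\rho(x)),1)$. Then $z^{1-a}\Delta^2(z^a|x)$ is regularly varying with negative index, so it tends to zero.

For $p\in(0,1)$, choose $h(p)$ with $\nu(B(x,h(p)))=p$. Since $x$ is in the support, $h(p)\to0$ as $p\to0$. For each fixed integer $l\ge2$, joint continuity of $q$ and compactness of the range of levels give

$$l\,\omega^2\big(l^{-2},1-l^{-2},x,h(l/n)\big)\to0\qquad\text{as }n\to\infty .$$

The convergence persists for a sequence $l=l_n\to\infty$ that grows slowly enough, and we may require $l_n/n\to0$. The bandwidth $h(l_n/n)$ has $m=l_n$ and satisfies (1.1) with $\delta=1$. □

**Proof of Corollary 4.1:** Take $\mathcal W=\mathcal W_\infty$ and $b\equiv\infty$, so that $\theta=\infty$. The first assertion follows from Theorem 3.1. The second is Theorem 3.3 with $\pi=\nu$, $c=0$ and $\theta'=\gamma_1-\gamma_0$. □

**Proof of Proposition 4.2:** For Lipschitz models, apply Theorem 3.2 with $\mathcal W=\{0\}$, $r_j\equiv1$, $b\equiv\infty$ and $c=0$. In this case $\widehat J=J_n$ with probability tending to one.

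In a general continuous model, $(H_{SO})$ implies that $q(t|x)-\gamma(x)t$ is bounded in $t$ for each $x$. The closed sets

$$F_k=\{x:\ |q(t|x)-\gamma(x)t|\le k\text{ for all }t\ge0\}$$

therefore cover $\mathcal E$. By Baire's theorem, the union of their interiors is dense. If $x$ is interior to $F_k$, Lemma A.1 shows that, with probability tending to one,

$$|\widehat q(J_n+1)-\gamma(x)J_n|\le k+2\gamma(x)+(J_n+2)\sup_{x'\in B(x,\widehat h)}|\gamma(x')-\gamma(x)| .$$

Divide by $J_n$, and use (5.1) and the continuity of $\gamma$. □

## APPENDIX

The first lemma brackets the local empirical quantiles. It uses the Dvoretzky–Kiefer–Wolfowitz inequality in the form proved by Massart [17]: the empirical distribution function of $M$ independent copies of a real variable is at uniform distance more than $y$ from the true one with probability at most $2e^{-2My^2}$.

**Lemma A.1.** *Fix a continuous model, a point $x$ and $\eta\in(0,1)$. With probability tending to one, for all $t\in[1,J_n+1]$,*

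$$\inf_{x'\in B(x,\widehat h)}q(t-\eta|x')\ \le\ \widehat q(t)\ \le\ \sup_{x'\in B(x,\widehat h)}q(t+\eta|x').$$

**Proof:** Let $H$ be the empirical survival function of those $E_k$ for which $X_k\in B(x,\widehat h)$. Given the covariates, these are at least $\sqrt n$ independent standard exponential variables. Hence $\sup_{t\ge0}|H(t)-e^{-t}|\le n^{-1/5}$ with probability at least $1-2\exp(-2n^{1/10})$.

For large $n$, we have $e^{-t}\ge e^{-1}n^{-1/8}$ throughout the stated range. On the preceding event, it follows that

$$H(t+\eta)<e^{-t}<H(t-\eta).$$

A local log-response that exceeds the supremum in the statement must have $E_k>t+\eta$. A local log-response with $E_k>t-\eta$ exceeds the infimum. Both bounds now follow from the definition of $\widehat Q_n$. □

The second lemma shows that the models of Section 5.2 belong to the required classes.

**Lemma A.2.** *The models (5.5) and (5.8) are continuous and satisfy $(H_b)$. Moreover:*

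1. *Model (5.5) is a Lipschitz model with tail index $\gamma_0+\lambda\chi$.*
2. *Model (5.8) has tail index $\gamma_0$. Its function $q$ is Lipschitz in $x$ on bounded ranges of $t$, and each conditional law has an exact shifted Pareto tail beyond some threshold.*

**Proof:** In either model, let $\zeta(t|x)$ be the conditional quantile of $Z$ with exceedance probability $e^{-t}$. Then $q=\Lambda\circ\zeta$, where $\Lambda(z)=\log(\sigma+e^z)$. Each $\zeta(\cdot|x)$ is continuous, increasing and piecewise continuously differentiable.

*Condition $(H_b)$.* The perturbations act on disjoint ranges of $E$ contained in $[1,\infty)$. Hence $\gamma_0E\le Z\le\gamma_0E+\lambda(E-1)_+$, and so

$$\gamma_0t\le\zeta(t|x)\le\gamma_0t+\lambda(t-1)_+ . \tag{A.1}$$

On $[0,\infty)$ we have $(1+\sigma)^{-1}\le\Lambda'\le1$. All the slopes $s_j(x)$ therefore lie in $[\gamma_0/(1+\sigma),\gamma_0+\lambda]$. This interval has length at most $\lambda+\sigma\gamma_0\le b_\infty$, which proves $(H_b)$.

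*Dependence on $x$.* In (5.8), $\zeta=z$, and only finitely many terms are nonzero on a bounded range of $t$. This gives the Lipschitz property and joint continuity.

In (5.5), let $Z_x$ and $Z_{x'}$ be built from the same $(E,\xi)$. For some constant $C$,

$$|Z_{x'}-Z_x|\le C\,d(x,x')E\le C\gamma_0^{-1}d(x,x')Z_x .$$

Thus $\zeta(t|x')\le(1+C\gamma_0^{-1}d(x,x'))\,\zeta(t|x)$. By symmetry and (A.1),

$$|q(t|x)-q(t|x')|\le C\gamma_0^{-1}(\gamma_0+\lambda)\,t\,d(x,x').$$

*Condition $(H_{SO})$.* In (5.8), at most one $g_l(x)$ is nonzero. Hence $\zeta(t|x)-\gamma_0t$ is constant for large $t$, and $Y$ has a shifted Pareto tail. The same is true in (5.5) when $\chi(x)=0$.

Now suppose that $\chi(x)>0$ in (5.5), and put $\gamma_1=\gamma_0+\lambda\chi(x)$. All the earlier functions $g_l$ vanish at $x$. For $z\ge\gamma_0t_i$,

$$P^*(Z>z\,|\,X=x)=(1-\delta)e^{-z/\gamma_0}+A_1e^{-z/\gamma_1},$$

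where $A_1,A_2,\dots$ denote positive constants. It follows that $\zeta(t|x)-\gamma_1t$ converges. The hazard rate of $Z$ is

$$1/\gamma_1+(A_2+o(1))\,e^{-z(1/\gamma_0-1/\gamma_1)}.$$

The derivative $\zeta'(t|x)$ is the reciprocal of this rate at $z=\zeta(t|x)$, so

$$\zeta'(t|x)-\gamma_1\sim-A_3e^{-(\gamma_1/\gamma_0-1)t}.$$

In all cases, with $\gamma(x)$ as in the statement,

$$\Delta(e^t|x)=\big(\zeta'(t|x)-\gamma(x)\big)-\zeta'(t|x)\,\frac{\sigma e^{-\zeta(t|x)}}{1+\sigma e^{-\zeta(t|x)}} .$$

The first term is either ultimately zero or equivalent to a negative multiple of a decaying exponential in $t$. The second term, with its sign, is equivalent to $-A_4e^{-\gamma(x)t}$. The two cannot cancel. Hence $\Delta(y|x)\sim-A_5y^{\rho(x)}$ for some $\rho(x)<0$, which is $(H_{SO})$. □
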